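\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\e}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\ox}{\overline{x}}
\newcommand{\n}{\nabla}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{Inertial proximal-gradient algorithms without minimizers:\\
acceleration can miss the minimal norm direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We consider the minimization of the sum of a proper convex lower semicontinuous function and a smooth convex function when the infimum is not attained. The role of the minimum norm minimizer is then played by the limit direction of the Tikhonov path, provided this limit exists. We show that acceleration can change this direction. There is a smooth convex function on $\R^6$ on which gradient descent escapes along the direction of the path from every starting point, while Nesterov's method, started at the origin, escapes along a different direction. Such a function exists for every Nesterov type scheme with inertia close to $1-\alpha/k$, $\alpha\ge1$, and Tikhonov terms of order $\Oh(k^{-2})$, under mild regularity conditions on the coefficients.

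On the positive side, suppose that the path has a limit direction. In any Hilbert space this direction is found by the proximal-gradient method, and by L\'aszl\'o's inertial algorithm with two Tikhonov terms for the parameters of his strong convergence theorem. FISTA finds it under a tail condition that covers logistic regression on separable data. Finally, an adaptive method that rescales a regularized iterate finds it without a tail condition and keeps the $\Oh(k^{-2})$ guarantee of FISTA.

\section{Introduction}

Let $\Hi$ be a real Hilbert space. We are interested in the problem
\begin{equation}\label{P}\tag{P}
\inf_{x\in\Hi}\Phi(x),\qquad \Phi=f+g,
\end{equation}
where $f:\Hi\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $g:\Hi\to\R$ is convex with $L$-Lipschitz gradient. We assume neither that $\Phi$ has a minimizer nor that it is bounded below.

For $\e>0$ let $\ox_\e$ be the minimizer of $F_\e=\Phi+\frac{\e}{2}\|\cdot\|^2$. The curve $\e\mapsto\ox_\e$ is the \emph{Tikhonov path}. Each $\ox_\e$ is the point of least norm in the sublevel set $\{\Phi\le\Phi(\ox_\e)\}$. As $\e\to0$, the path converges to the minimum norm minimizer $x^*$ if $\argmin\Phi\ne\emptyset$, and $\|\ox_\e\|\to+\infty$ otherwise. In the second case we call
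\[
v=\lim_{\e\to0}\frac{\ox_\e}{\|\ox_\e\|}
\]
the \emph{minimal norm direction} of $\Phi$, provided the limit exists in norm. We say that a sequence $(x_k)$ \emph{escapes along} $u$ if $\|x_k\|\to+\infty$ and $x_k/\|x_k\|\to u$ in norm.

We ask which algorithms escape along $v$. The basic one is the proximal-gradient method
\begin{equation}\label{PG}\tag{PG}
x_{k+1}=\prox_{sf}(x_k-s\n g(x_k)),\qquad 0<s\le 1/L,
\end{equation}
which is gradient descent when $f=0$. Its accelerated version \cite{Nest,BT} starts from $x_0=x_1$ and reads
\begin{equation}\label{FISTA}\tag{FISTA}
y_k=x_k+\frac{t_{k-1}-1}{t_k}(x_k-x_{k-1}),\qquad x_{k+1}=\prox_{sf}(y_k-s\n g(y_k)),
\end{equation}
with $0<s\le1/L$, $t_0=0$ and $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$. With or without minimizers, it satisfies
\begin{equation}\label{rate}
\Phi(x_{k+1})\le\inf_{x\in\Hi}\Big\{\Phi(x)+\frac{2\|x-x_1\|^2}{sk^2}\Big\}.
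\end{equation}
The third algorithm is due to L\'aszl\'o \cite{L} and contains two Tikhonov terms. Given $x_0,x_1\in\Hi$, it sets
\begin{equation}\label{TIR}\tag{TIREPROG}
\left\{\begin{array}{l}
y_k=x_k+\dfrac{(t_k-1)(t_{k-1}-1)}{t_{k-1}^2}(x_k-x_{k-1})-\dfrac{t_{k-1}^2+t_k-t_k^2}{t_{k-1}^2t_k}\,x_k,\\[2.5ex]
x_{k+1}=\prox_{sf}(y_k-s\n g(y_k)-s\e_ky_k).
\end{array}\right.
\end{equation}
Here $0<s<1/L$, the positive sequence $(\e_k)$ is nonincreasing with limit $0$, and
\begin{equation}\label{T}\tag{T}
t_0=1,\qquad t_{k-1}<t_k<\tfrac12\Big(1+\sqrt{1+4t_{k-1}^2}\Big).
\end{equation}

\subsection{Motivation and related works}

Attouch, Cabot, Chbani and Riahi \cite{ACCR} pointed out that fast decay of the values and convergence to $x^*$ place opposite demands on the Tikhonov parameter. L\'aszl\'o \cite{L} obtained both properties for \eqref{TIR}, with any rate $\Oh(k^{-p})$, $p<2$; see \cite{AHN} for a related gradient scheme. For the critical parameters, which give the rate $\Oh(k^{-2})$, he left the behavior of the iterates open. Shehu \cite{Sh} and Li, He and Xiao \cite{LHX} have since proved strong convergence to $x^*$ for inertial schemes with regularization of the critical order $k^{-2}$. All these results assume that a minimizer exists. They suggest that the restriction $p<2$ comes only from the proofs. We show that it reflects a real change in the behavior of the algorithms once this assumption is dropped.

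Problems without minimizers are common in classification, where only the direction of the iterates matters and its limit is called the implicit bias of the algorithm. For logistic regression on separable data, both the Tikhonov path \cite{RZH} and gradient descent \cite{So} escape along the maximum margin direction. Ji, Dud\'ik, Schapire and Telgarsky \cite{JDST} showed that a limit direction of gradient descent is also that of the path. They proved the converse for empirical risks of linear predictors with convex decreasing losses.

The results we know for inertial methods all say that inertia does not alter the direction. This holds for exponentially tailed losses with constant momentum \cite{Wa} and with accelerated normalized steps \cite{JST}. It also holds for Nesterov's method when the gradient stays away from zero \cite{Sa}. For general problems without minimizers, \cite{BBW} studies the values and the divergence of the FISTA iterates.

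Our main result shows that inertia can alter the direction, already for a positive smooth convex function in finite dimension. Nesterov's method is known to amplify small perturbations \cite{AK}, and the direction of a convex gradient curve need not converge \cite{BP}. In our example the directions of both gradient descent and Nesterov's method converge, and the two limits differ.

As in \cite{GDT}, we prescribe the orbit first and obtain the function by convex interpolation \cite{THG,AM}. The orbit repeatedly passes its kinetic energy to a rotation of half the frequency. The balance law behind this transfer is a form of the Manley--Rowe relation from the theory of nonlinear oscillations \cite{MR}.

\subsection{A model result}

The main parameters considered in \cite{L} are
\begin{equation}\label{poly}
t_k=(ak+1)^q,\quad \tfrac12\le q\le1,\quad 0<a\le\tfrac1{2q},\qquad \e_k=\frac{c}{k^p},\quad c,p>0 .
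\end{equation}
For them our results take the following form.

\begin{theorem}\label{model}
Consider \eqref{TIR} with the parameters \eqref{poly}.
\begin{enumerate}
\item[(i)] Let $q<1$ and $p<2q$. For every problem \eqref{P} without minimizers and all starting points,
\[
\|x_k-\ox_{\e_k}\|=o(\|\ox_{\e_k}\|),\qquad
\Phi(x_k)\le\inf_{x\in\Hi}\Big\{\Phi(x)+\frac{c\|x\|^2}{2k^p}\Big\}\ \text{ for large }k.
\]
In particular, $(x_k)$ escapes along the minimal norm direction whenever the latter exists.
\item[(ii)] Let $q=1$ and $p\ge2$. There is a convex function $g:\R^6\to(0,+\infty)$ with $L$-Lipschitz gradient and a minimal norm direction $v$ such that, for $f=0$ and $x_0=x_1=0$, the sequence $(x_k)$ escapes along a unit vector $u\ne v$.
\end{enumerate}
Statement (ii) also holds for \eqref{FISTA}. On the functions in (ii), gradient descent with any step in $(0,1/L]$ escapes along $v$ from every starting point.
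\end{theorem}

\begin{remark}
The theorem does not say that the rate $k^{-2}$ excludes the right direction. Theorem \ref{both} obtains both, by a method whose parameters depend on the observed iterates.
\end{remark}

\subsection{The outline of the paper}

Section \ref{sec2} contains the main construction. Section \ref{sec3} gives the positive results for \eqref{PG}, \eqref{TIR} and \eqref{FISTA}, and Section \ref{sec4} presents the adaptive method. In Section \ref{sec5} we check our hypotheses for concrete algorithms and losses and deduce Theorem \ref{model}. Some open questions close the paper. The auxiliary results are in the Appendix.

\section{A wrong direction at the critical parameters}\label{sec2}

In this section $f=0$. We consider the general scheme $x_0=x_1=0$,
\begin{equation}\label{I}\tag{I}
y_k=x_k+\beta_k(x_k-x_{k-1})-c_kx_k,\qquad x_{k+1}=y_k-s_k\big(\n g(y_k)+\e_ky_k\big).
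\end{equation}
Its coefficients are fixed in advance, $s_k>0$, and for some $\alpha\ge1$, $s>0$ and $c_\infty\ge0$ they satisfy
\begin{equation}\label{Cc}\tag{C}
\left\{\begin{array}{l}
\beta_k=1-\alpha/k+\Oh(k^{-3/2}),\qquad \beta_{k+1}-\beta_k=\Oh(k^{-2}),\qquad s_k=s+\Oh(k^{-2}),\\[.5ex]
|c_k|+|\e_k|=\Oh(k^{-2}),\qquad |c_{k+1}-c_k|+|\e_{k+1}-\e_k|=\Oh(k^{-3}),\\[.5ex]
k^2(c_k+s\e_k)\to c_\infty .
\end{array}\right.
\end{equation}
The case $c_k=\e_k=0$ is allowed.

\begin{theorem}\label{main}
Assume \eqref{Cc}, and let $L>0$ and $m\ge6$. There are unit vectors $u\ne v$ in $\R^6$ and a convex function $g:\R^6\to(0,+\infty)$, with $L$-Lipschitz gradient and $\inf g=0$, such that:
\begin{enumerate}
\item[(a)] for all small $\e$ one has $\ox_\e=\|\ox_\e\|\,v$ and $g(\ox_\e)=\frac{\e}{m}\|\ox_\e\|^2$;
\item[(b)] the iterates of \eqref{I} satisfy $x_k=\xi_ku+\Oh(1)$ with $\xi_k\to+\infty$.
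\end{enumerate}
\end{theorem}

The idea is as follows. The graph of $g$ is a valley whose floor follows $v$. The iterates advance along $u$ while circling on the walls, so they never see the floor. To maintain the rotation against friction, the walls become steeper, which raises the frequency. Before the frequency becomes too large, the rotation is handed over to a second plane at half the frequency, and the process repeats.

\begin{proof}
Put $\gamma=2/(m+2)\in(0,\frac14]$ and $\om(t)=t^{\gamma-1}$. We will often use that
\begin{equation}\label{om}
1/t=o(\om),\qquad \om^2=\Oh(1/t),\qquad \om^3=\Oh(1/t^2).
\end{equation}
Given points $y_i$, gradients $G_i$ and values $g_i$, we call $g_i-g_j-\<G_j,y_i-y_j\>$ the \emph{gap} of the pair $(i,j)$. By Lemma \ref{interp}, such data come from a convex function with $L$-Lipschitz gradient if every gap is at least $\|G_i-G_j\|^2/(2L)$. The letter $C$ denotes positive constants that may change from line to line.

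\medskip
\noindent{\bf I. The forward motion.}
For a small $\zeta>0$ and a large $k_0$, to be chosen below, let
\[
\gamma_k=2\quad(k\le k_0),\qquad \gamma_k=\max\{\gamma,\,2-\zeta\log(k/k_0)\}\quad(k>k_0).
\]
Set $h_1=1$ and $h_{k+1}=\big(1-\frac{2-\gamma_k}{k}\big)h_k$. We run \eqref{I} on the real line with the prescribed gradients $-h_k$:
\[
\xi_0=\xi_1=0,\qquad r_k=\xi_k+\beta_k(\xi_k-\xi_{k-1})-c_k\xi_k,\qquad \xi_{k+1}=r_k+s_k(h_k-\e_kr_k).
\]
By \eqref{Cc}, the increments $d_k=\xi_k-\xi_{k-1}$ satisfy
\[
d_{k+1}=d_k-\frac{\alpha+o(1)}{k}d_k-\frac{c_\infty+o(1)}{k^2}\xi_k+(s+o(1))h_k .
\]
Hence the vector $V_k=(\xi_k,kd_k)/(sk^2h_k)$ obeys
\[
V_{k+1}=V_k+\frac1k\Big((M-\gamma_kI)V_k+\binom01\Big)+o\Big(\frac1k\Big)(1+|V_k|),\qquad
M=\begin{pmatrix}0&1\\-c_\infty&1-\alpha\end{pmatrix},
\]
uniformly in $\zeta$ and $k_0$. The bracket vanishes at
\[
\overline V_k=\frac{(1,\gamma_k)}{\gamma_k^2+(\alpha-1)\gamma_k+c_\infty}.
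\]
The eigenvalues of $M$ have nonpositive real parts, so some scalar product on $\R^2$ satisfies $\<Mx,x\>\le\frac\gamma2|x|^2$. In its norm, for large $k$,
\[
|V_{k+1}-\overline V_{k+1}|\le\Big(1-\frac{\gamma}{3k}\Big)|V_k-\overline V_k|+o\Big(\frac1k\Big)+C|\gamma_{k+1}-\gamma_k|.
\]
The last term is at most $C\zeta/k$, and it vanishes for $k<k_0$ and for all large $k$. Therefore $|V_{k_0}-\overline V_{k_0}|\le\zeta$ if $k_0$ is large. By induction $|V_k-\overline V_k|\le C\zeta$ for $k\ge k_0$, with $C$ independent of $\zeta$ and $k_0$. Moreover $V_k-\overline V_k\to0$.

Fix $\zeta$ so small that the second component $V_{k,2}$ is bounded below by a positive constant for $k\ge k_0$. For these $k$,
\[
r_{k+1}-r_k=d_k+\Oh(h_k)=skh_k\big(V_{k,2}+\Oh(1/k)\big),\qquad 0\le h_k-h_{k+1}\le 2h_k/k.
\]
The same computation with $\gamma_k\equiv2$ gives a sequence $(r_k)$ that eventually increases to $+\infty$. We can thus fix $k_0$ so that $r_k\le r_{k_0}$ for $k\le k_0$, the sequence $(r_k)_{k\ge k_0}$ is strictly increasing, and $h_k-h_{k+1}\le\frac L4(r_{k+1}-r_k)$ for $k\ge k_0$.

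Since $h_k$ is asymptotic to a positive multiple of $k^{\gamma-2}$, there is $b>0$ with
\[
r_k\sim\xi_k\sim bk^\gamma,\qquad r_{k+1}-r_k\sim\gamma b\,\om(k).
\]
Let $\varphi'$ be constant on $(-\infty,r_{k_0}]$ and affine on each $[r_k,r_{k+1}]$, $k\ge k_0$, with $\varphi'(r_k)=-h_k$ for all $k$. Then $0\le\varphi''\le L/4$, and $\varphi''>0$ to the right of $r_{k_0+1}$. On $(r_k,r_{k+1})$, $\varphi''$ is asymptotic to a positive multiple of $k^{-2}$, hence of $r^{-m-2}$. So the primitive with $\varphi(+\infty)=0$ exists, and for some $B>0$,
\begin{equation}\label{phi}
\varphi(r)\sim Br^{-m},\qquad \varphi'(r)\sim-mBr^{-m-1},\qquad \om(k)^2\sim b^mr_k^{-m}.
\end{equation}

The gaps of the data $(r_k,\varphi'(r_k),\varphi(r_k))$ are $S_{ij}=\int_{r_j}^{r_i}(r_i-r)\varphi''(r)\,dr$. Since $\varphi''\le L/4$,
\begin{equation}\label{S0}
S_{ij}\ge\tfrac2L|\varphi'(r_i)-\varphi'(r_j)|^2 .
\end{equation}
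Put $k_1=k_0+2$ and write $l=\min\{i,j\}$. We also have
\begin{equation}\label{S1}
S_{ij}\ge\frac{\om(l)^2}{C}\min\Big\{1,\frac{(i-j)^2}{l^2}\Big\}\qquad\text{whenever }\max\{i,j\}\ge k_1.
\end{equation}
For large $l$ this follows by restricting the integral to $r\le r_{2l}$, where $\varphi''\ge 1/(Cl^2)$. For each of the finitely many other $l$, the gap is positive when $i\ne j$ and does not decrease as the larger index grows.

\medskip
\noindent{\bf II. The rotation.}
Let $\chi\ge0$ be a $C^\infty$ function supported in $[-\frac23,\frac23]$ with $\sum_{n\in\mathbb Z}\chi(\cdot-n)^2=1$. Put $\nu=\alpha+2\gamma-1>\gamma$. For $t\ge1$ and $n\in\mathbb Z$ define
\[
\theta_n(t)=2^{-n}t^\nu,\qquad \chi_n(t)=\chi\big((\nu-\gamma)\log_2t-n\big),\qquad a_n=\frac{\chi_n\,\om}{\dot\theta_n}.
\]
Let $\mathbf e_0,\mathbf e_1$ be the standard basis of $\C^2\cong\R^4$, and set
\[
w(t)=\sum_na_n(t)e^{\mathrm i\theta_n(t)}\,\mathbf e_{n\bmod2},\qquad G(t)=-\ddot w(t)-\frac\alpha t\dot w(t).
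\]
On the support of $\chi_n$, the number $2^n$ is comparable to $t^{\nu-\gamma}$, so $\dot\theta_n$ is comparable to $\om$. For each fixed $j$ it follows that $a_n^{(j)}=\Oh(t^{-j})$, uniformly in $n$, and that $w^{(j)}=\Oh(\om^j)$.

The $n$-th term of $G$ is $(P_n+\mathrm iQ_n)e^{\mathrm i\theta_n}\mathbf e_{n\bmod2}$, where
\[
P_n=a_n\dot\theta_n^2-\ddot a_n-\frac\alpha t\dot a_n,\qquad
Q_n=-\Big(a_n\ddot\theta_n+2\dot a_n\dot\theta_n+\frac\alpha ta_n\dot\theta_n\Big)=-2\dot\chi_n\om .
\]
The last equality holds because $t^\alpha\om^2/\dot\theta_n$ is constant, by the choice of $\nu$. We obtain the balance law
\begin{equation}\label{balance}
\sum_nQ_na_n\dot\theta_n=-\om^2\frac{d}{dt}\sum_n\chi_n^2=0,
\end{equation}
and also
\begin{equation}\label{kin}
\|\dot w\|^2=\om^2+\Oh(t^{-2}),\qquad \<G,w\>=\om^2+\Oh(t^{-2}).
\end{equation}

Fix $\Delta_0\in(0,\frac12)$ so small that no interval $[(1-\Delta_0)t,(1+\Delta_0)t]$ meets the supports of two functions $\chi_n$ whose indices differ by more than one. We claim that
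\begin{equation}\label{claim}
D(t',t):=\int_t^{t'}\<G(\tau)-G(t),\dot w(\tau)\>\,d\tau\ge-C\om(t)^2\Delta^2
\qquad\text{if }\Delta:=\frac{|t'-t|}{t}\le\Delta_0 .
\end{equation}
Between $t$ and $t'$ only two consecutive indices $n,n+1$ can contribute, and they use orthogonal planes. Put $\delta_j=\theta_j(t')-\theta_j(t)$. Functions written without an argument are evaluated at $t$. By \eqref{balance},
\[
D(t',t)=\sum_{j=n}^{n+1}\Big[\int_t^{t'}\big(P_j(\tau)-P_j\big)\dot a_j(\tau)\,d\tau+P_j\,a_j(t')(1-\cos\delta_j)-Q_j\,a_j(t')\sin\delta_j\Big].
\]
We have $\delta_j=\Oh(\om t\Delta)$ and $a_j(t')=a_j+\Oh(\Delta)$. In particular,
\begin{equation}\label{cos}
t^{-2}(1-\cos\delta_j)=\Oh(\om^2\Delta^2).
\end{equation}
The integral is $\Oh(\om^2\Delta^2)$, because $\dot P_j=\Oh(\om^2/t)$ and $\dot a_j=\Oh(1/t)$. For the second term, Young's inequality gives $P_ja_j(t')\ge\frac12\chi_j^2\om^2-C\om^2\Delta^2-Ct^{-2}$. With \eqref{cos} this yields
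\begin{equation}\label{second}
P_ja_j(t')(1-\cos\delta_j)\ge\tfrac12\chi_j^2\om^2(1-\cos\delta_j)-C\om^2\Delta^2 .
\end{equation}
In the third term $Q_j=\Oh(\om/t)$, so replacing $a_j(t')$ by $a_j$ costs $\Oh(\om^2\Delta^2)$. Write $\delta=\delta_{n+1}$. Since $\delta_n=2\delta$ and $\dot\theta_n=2\dot\theta_{n+1}$, \eqref{balance} gives $Q_na_n=-\frac12Q_{n+1}a_{n+1}$. Hence
\begin{align*}
\Big|\sum_jQ_ja_j\sin\delta_j\Big|&=|Q_{n+1}a_{n+1}\sin\delta|\,(1-\cos\delta)\\
&\le\frac{C\om\chi_{n+1}}{t}(1-\cos\delta)
\le\Big(\tfrac12\chi_{n+1}^2\om^2+\frac C{t^2}\Big)(1-\cos\delta).
\end{align*}
Together with \eqref{cos} and \eqref{second}, this proves \eqref{claim}.

\medskip
\noindent{\bf III. The discrete orbit.}
Let $w_k=0$ for $k\le k_1$ and $w_k=w(k)$ for $k>k_1$. The sequence $(w_k)$ solves \eqref{I} with the extrapolated points and gradients
\[
\hat w_k=w_k+\beta_k(w_k-w_{k-1})-c_kw_k,\qquad \Gamma_k=\frac{\hat w_k-w_{k+1}}{s_k}-\e_k\hat w_k .
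\]
Both vanish for $k<k_1$. Extend them to functions $\hat w(t)$ and $\Gamma(t)$ that are affine between consecutive integers. We have
\[
\hat w_k-w_{k+1}=-(w_{k+1}-2w_k+w_{k-1})-(1-\beta_k)(w_k-w_{k-1})-c_kw_k .
\]
Taylor's formula, \eqref{Cc} and \eqref{om} therefore give, for noninteger $t\to+\infty$,
\begin{equation}\label{disc}
\hat w=w+\Oh(\om),\quad \hat w'=\dot w+\Oh(\om^2),\quad s\Gamma=G+\Oh(t^{-2}),\quad s\Gamma'=\dot G+\Oh(\om t^{-2}).
\end{equation}
In the last estimate, the errors are as follows. Replacing differences by derivatives costs $\Oh(\om^4+\om^3/t)$. Replacing $1-\beta_k$ by $\alpha/k$ costs $\Oh(t^{-2}\om+t^{-3/2}\om^2)$. The Tikhonov terms contribute $\Oh(t^{-3}+t^{-2}\om)$, and replacing $s_k$ by $s$ costs $\Oh(t^{-2}\om^2)$.

Define the values $H_k=-\int_k^\infty\<\Gamma,\hat w'\>\,dt$. By \eqref{disc},
\[
s\<\Gamma,\hat w'\>=-\frac12\frac d{dt}\|\dot w\|^2-\frac\alpha t\|\dot w\|^2+\Oh(\om t^{-2}).
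\]
So the integral converges, and \eqref{kin} yields
\begin{equation}\label{H}
sH_k=\Big(\frac{\alpha}{2-2\gamma}-\frac12+o(1)\Big)\om(k)^2,\qquad s\<\Gamma_k,\hat w_k\>=(1+o(1))\,\om(k)^2 .
\end{equation}

The gaps of the data $(\hat w_k,\Gamma_k,H_k)$ are
\[
D_{ij}=\int_j^i\!\!\int_j^t\<\Gamma'(\tau),\hat w'(t)\>\,d\tau\,dt .
\]
Suppose that $l=\min\{i,j\}$ is large and $|i-j|\le\Delta_0l$. By \eqref{disc} and $\dot G=\Oh(\om^3)$, the integrand multiplied by $s$ differs from $\<\dot G(\tau),\dot w(t)\>$ by $\Oh(\om(l)^2l^{-2})$. So \eqref{claim} gives $D_{ij}\ge-C\om(l)^2(i-j)^2/l^2$.

For arbitrary $i,j$ we have $|D_{ij}|\le C\om(l)^2$, since $H_k$ and $\Gamma_k$ are $\Oh(\om(k)^2)$ and $(\hat w_k)$ is bounded. Also $\|\Gamma_i-\Gamma_j\|^2\le C\min\{\om(l)^4,\om(l)^6(i-j)^2\}$. Comparing these three bounds with \eqref{S1}, we find $C_0$ such that
\begin{equation}\label{dom}
D_{ij}-\tfrac1L\|\Gamma_i-\Gamma_j\|^2\ge-C_0S_{ij}\qquad\text{for all }i,j\ge1 .
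\end{equation}
Pairs with $i,j<k_1$ are included, because for them the left side is zero.

Now identify $\R^6$ with $\R^2\oplus\C^2$, fix a unit vector $u\in\R^2$, and let $\kappa>0$ satisfy $\kappa^2C_0\le\frac12$. Put
\[
x_k=\xi_ku+\kappa w_k,\quad y_k=r_ku+\kappa\hat w_k,\quad G_k=\varphi'(r_k)u+\kappa\Gamma_k,\quad g_k=\varphi(r_k)+\kappa^2H_k .
\]
By linearity, these sequences solve \eqref{I} with $G_k$ in place of $\n g(y_k)$. By \eqref{S0} and \eqref{dom}, their gaps satisfy
\begin{equation}\label{orbit}
g_i-g_j-\<G_j,y_i-y_j\>=S_{ij}+\kappa^2D_{ij}\ge\tfrac1L\|G_i-G_j\|^2 .
\end{equation}
Letting $j\to+\infty$, and recalling that $G_i\ne0$, we also get
\begin{equation}\label{strict}
g_i>\tfrac1{2L}\|G_i\|^2\qquad\text{for all }i.
\end{equation}

\medskip
\noindent{\bf IV. The Tikhonov path.}
By \eqref{phi} and \eqref{H},
\[
g_k=(B_1+o(1))r_k^{-m},\qquad g_k-\kappa^2\<\Gamma_k,\hat w_k\>=(B_2+o(1))r_k^{-m},
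\]
where $B_1=B+\Oh(\kappa^2)$ and $B_1-B_2=\kappa^2b^m/s$. Let $A=(B_1+B_2)/2$. As $\kappa\to0$, we have $(m+1)(AB^m)^{1/(m+1)}=mB+A+\Oh(\kappa^4)$. We may therefore fix $\kappa$ so small that $A>0$ and the inequalities
\begin{equation}\label{room}
B_1\mu^m>A,\qquad (m+1)\big(A(B\mu)^m\big)^{\frac1{m+1}}>mB+B_2
\end{equation}
hold for $\mu=1$. They then hold for some $\mu\in(0,1)$. Choose a unit vector $v\in\R^2$ with $\<u,v\>=\mu$. For every $\rho\ge\rho_*$ we add the triple
\begin{equation}\label{floor}
\big(\rho v,\ -mA\rho^{-m-1}v,\ A\rho^{-m}\big)
\end{equation}
to our data. If $\rho_*$ is large, these triples satisfy the interpolation inequalities among themselves, since $0\le(A\rho^{-m})''\le L$ on $[\rho_*,+\infty)$.

Write $r=r_k$. The two gaps between the $k$-th triple and the triple \eqref{floor} are
\begin{align*}
&(B_1+o(1))r^{-m}+mA\mu\,r\rho^{-m-1}-(m+1)A\rho^{-m},\\
&A\rho^{-m}+(mB\mu+o(1))\,\rho r^{-m-1}-(mB+B_2+o(1))r^{-m},
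\end{align*}
where the terms $o(1)$ depend only on $k$. In each line apply $X+mY\ge(m+1)(XY^m)^{1/(m+1)}$ to the first two terms. By \eqref{room}, both lines are positive for large $k$, and they stay positive if the coefficients of $r^{-m}$ and $\rho^{-m}$ are slightly decreased. So there are $K$ and $c_0>0$ such that both gaps are at least $c_0(r_k^{-m}+\rho^{-m})$ for all $k\ge K$ and $\rho>0$. The squared norms of the two gradients are $o(r_k^{-m})$ and $o(\rho^{-m})$. After enlarging $K$ and $\rho_*$, the interpolation inequalities hold for all $k\ge K$ and $\rho\ge\rho_*$.

Finally fix $k<K$ and let $\rho\to+\infty$. The first gap tends to $g_k$. The second tends to $+\infty$, because $\<G_k,v\><0$. The difference of the gradients tends to $G_k$. By \eqref{strict}, one more enlargement of $\rho_*$ takes care of these finitely many $k$.

Lemma \ref{interp} now gives a convex function $g$ with $L$-Lipschitz gradient that fits all the data. By induction $(x_k)$ is the sequence generated by \eqref{I}, which proves (b). By \eqref{floor}, $\n g(\rho v)+\e\rho v=0$ for $\e=mA\rho^{-m-2}$, which proves (a). The path is unbounded and $g(\ox_\e)\to0$. By Lemma \ref{path}, $\inf g=0$ and this infimum is not attained.
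\end{proof}

\section{Convergence to the minimal norm direction}\label{sec3}

We return to the general problem \eqref{P}. The first result extends the equivalence of \cite{JDST} from empirical risks to all composite convex objectives in Hilbert space. The implication from the path to the algorithm is the main new part.

\begin{theorem}\label{pg}
Assume that $\argmin\Phi=\emptyset$, and let $(x_k)$ be generated by \eqref{PG} from any $x_0\in\Hi$. Then $(x_k)$ escapes along a unit vector $v$ if and only if $v$ is the minimal norm direction of $\Phi$.
\end{theorem}

\begin{proof}
The proximal-gradient map is nonexpansive, so all steps have length at most $d=\|x_1-x_0\|$. By \eqref{desc} the values are nonincreasing, and summing \eqref{desc} shows that they tend to $\inf\Phi$. For a point $z$ of the path, let $n(z)$ be the first $k\ge1$ with $\Phi(x_k)\le\Phi(z)$. By \eqref{desc}, the distance to $z$ does not increase before the step that produces $x_{n(z)}$. Together with \eqref{sub} this gives
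\begin{equation}\label{fejer}
\|x_l-z\|\le\|x_i-z\|+d\quad(i\le l\le n(z)),\qquad \<x_{n(z)}-z,z\>\ge0 .
\end{equation}

Suppose that $v$ is the minimal norm direction. For each $\theta\in(0,1)$ apply Lemma \ref{ladder} with $V_k=0$ and $n_j=n(z_j)$. These indices are nondecreasing, and they tend to infinity because the infimum is not attained. Both hypotheses of the lemma follow from \eqref{fejer}. Letting $\theta\to0$ shows that $(x_k)$ escapes along $v$.

Conversely, suppose that $(x_k)$ escapes along $v$. Let $z=\ox_\e$, $\rho=\|z\|$ and $\theta\in(0,1)$. Let $i$ and $l$ be the first indices with $\|x_i\|\ge(1-\theta)\rho$ and $\|x_l\|\ge\rho$. By \eqref{fejer}, $\|x_{n(z)}\|\ge\rho$, so $i\le l\le n(z)$. The steps are bounded, hence $x_i/\rho\to(1-\theta)v$ and $x_l/\rho\to v$ as $\e\to0$. Now \eqref{fejer} gives
\[
\|v-z/\rho\|\le\|(1-\theta)v-z/\rho\|+o(1).
\]
Squaring yields $\<v,z/\rho\>\ge1-\theta/2-o(1)$. Since $\theta$ is arbitrary, $z/\rho\to v$.
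\end{proof}

Under the hypotheses of the strong convergence theorem of \cite{L}, algorithm \eqref{TIR} does more: it follows the path whether or not the path has a limit direction. We use the energy of \cite{L}, with the moving point $\ox_{\e_k}$ in place of $x^*$.

\begin{theorem}\label{track}
Assume that $\argmin\Phi=\emptyset$. Let $(x_k)$ be generated by \eqref{TIR}, where \eqref{T} holds and
\[
\liminf_{k\to+\infty}\frac{t_{k-1}^2+t_k-t_k^2}{t_k}>0,\qquad t_k^2\e_k\to+\infty,\qquad \frac{t_k(\e_k-\e_{k+1})}{\e_k}\to0 .
\]
Then $\|x_k-\ox_{\e_k}\|=o(\|\ox_{\e_k}\|)$, and $\Phi(x_k)\le\min F_{\e_k}$ for all large $k$.
\end{theorem}

\begin{proof}
Write $F_k=F_{\e_k}$, $\ox_k=\ox_{\e_k}$ and
\[
\lambda_k=1-\frac{t_k^2-t_k}{t_{k-1}^2}\in(0,1),\qquad \delta_k=1-\frac{\e_{k+1}}{\e_k},\qquad \eta_k=x_k+(t_{k-1}-1)(x_k-x_{k-1}).
\]
The hypotheses give $\liminf t_k\lambda_k>0$ and $\delta_k=o(\lambda_k)$. Since $t_k\le k+1$ by \eqref{T}, we also have $\sum\lambda_k=+\infty$. Let
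\[
E_k=2st_{k-1}^2\big(F_k(x_k)-F_k(\ox_k)\big)+\|\eta_k-\ox_k\|^2 .
\]
A direct computation shows that $y_k=(1-1/t_k)x_k+(1-\lambda_k)\eta_k/t_k$. For large $k$ we have $s\le1/(L+\e_k)$, so \eqref{step} applies to $F_k$. By convexity of the squared norm,
\[
2st_k^2\big(F_k(x_{k+1})-F_k(\ox_k)\big)+\|\eta_{k+1}-\ox_k\|^2\le(1-\lambda_k)E_k+\lambda_k\|\ox_k\|^2 .
\]
To pass from $\ox_k$ to $\ox_{k+1}$ we use
\begin{align*}
F_{k+1}(x)-F_{k+1}(\ox_{k+1})&\le F_k(x)-F_k(\ox_k)+\tfrac12\delta_k\e_k\|\ox_{k+1}\|^2,\\
\|\eta-\ox_{k+1}\|^2&\le\Big(1+\frac{\lambda_k}2\Big)\|\eta-\ox_k\|^2+\frac{3\delta_k^2}{\lambda_k}\|\ox_{k+1}\|^2 .
\end{align*}
The first inequality follows from $F_{k+1}\le F_k$ and the minimality of $\ox_k$. The second follows from Young's inequality and Lemma \ref{path}. Altogether,
\[
E_{k+1}\le\Big(1-\frac{\lambda_k}2\Big)E_k+\Big(2\lambda_k+st_k^2\e_k\delta_k+\frac{3\delta_k^2}{\lambda_k}\Big)\|\ox_{k+1}\|^2 .
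\]
Put $e_k=E_k/(t_{k-1}^2\e_k\|\ox_k\|^2)$. The sequences $(t_k)$ and $(\|\ox_k\|)$ are nondecreasing, so for large $k$
\[
e_{k+1}\le\frac{1-\lambda_k/2}{1-\delta_k}\,e_k+o(\lambda_k)\le\Big(1-\frac{\lambda_k}4\Big)e_k+o(\lambda_k).
\]
Hence $e_k\to0$, and $F_k(x_k)-F_k(\ox_k)=o(\e_k\|\ox_k\|^2)$. Strong convexity of $F_k$ gives the first assertion. It follows that $\Phi(x_k)=F_k(\ox_k)-(\frac12+o(1))\e_k\|\ox_k\|^2$, which gives the second.
\end{proof}

Even without regularization, acceleration preserves the direction if the values along the path are negligible compared with the Tikhonov term.

\begin{theorem}\label{tail}
Assume that $\argmin\Phi=\emptyset$, that $\Phi$ has a minimal norm direction $v$, and that $\Phi$ is bounded below with
\begin{equation}\label{flat}
\Phi(\ox_\e)-\inf\Phi=o\big(\e\|\ox_\e\|^2\big)\qquad\text{as }\e\to0 .
\end{equation}
Then the iterates of \eqref{FISTA} escape along $v$ from every starting point.
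\end{theorem}

\begin{proof}
With $\eta_k$ as in Lemma \ref{fista}, put
\[
U_k(z)=2st_{k-1}^2\big(\Phi(x_k)-\inf\Phi\big)+\|\eta_k-z\|^2,
\]
where the first term is $0$ for $k=1$. By that lemma, $U_l(z)\le U_k(z)+2sl^2(\Phi(z)-\inf\Phi)$ for $k\le l$.

Define $W_1=U_1$ and $W_{k+1}=(1-1/t_k)W_k+U_{k+1}/t_k$. Then $W_k$ is the average of $U_1,\dots,U_k$ with the weights that express $x_k$ as an average of $\eta_1,\dots,\eta_k$. So $W_k(z)=V_k+\|x_k-z\|^2$, where $V_k\ge0$ does not depend on $z$. Averaging the inequality for $U$ gives
\begin{equation}\label{W}
W_l(z)\le W_k(z)+2sl^2\big(\Phi(z)-\inf\Phi\big)\qquad(k\le l).
\end{equation}

Fix $\theta\in(0,1)$ and take $\e_j,z_j,\rho_j$ as in Lemma \ref{ladder}. Put
\[
\Delta_j=\Phi(z_j)-\inf\Phi>0,\qquad \sigma_j=\frac{\Delta_j}{\e_j\rho_j^2},\qquad n_j=\Big\lceil\Big(\frac{\rho_j^2}{\e_j\Delta_j}\Big)^{1/4}\Big\rceil .
\]
The indices $n_j$ are nondecreasing and tend to infinity. By \eqref{flat}, $\sigma_j\to0$, so
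\[
\e_jn_j^2\sim\sigma_j^{-1/2}\to+\infty,\qquad n_j^2\Delta_j\sim\sigma_j^{1/2}\rho_j^2=o(\rho_j^2).
\]
The second relation and \eqref{W} give hypothesis (b) of Lemma \ref{ladder}. The first one, \eqref{sub} and \eqref{rate} give hypothesis (a), since
\[
\<x_{n_j}-z_j,z_j\>\ge-\frac{\Phi(x_{n_j})-\Phi(z_j)}{\e_j}\ge-\frac{2\|z_j-x_1\|^2}{s\e_j(n_j-1)^2}=-o(\rho_j^2).
\]
We conclude by letting $\theta\to0$.
\end{proof}

\begin{remark}
Condition \eqref{flat} cannot be weakened to $\Phi(\ox_\e)-\inf\Phi\le\sigma\e\|\ox_\e\|^2$ for small $\e$, whatever the constant $\sigma>0$. This follows from Theorem \ref{main}, applied to \eqref{FISTA} with $m\ge\max\{6,1/\sigma\}$.
\end{remark}

\section{The fast rate together with the right direction}\label{sec4}

In Theorem \ref{main} the rotation is fed by the forward motion. We avoid this by making the forward motion in a single jump, and then running the inertial method at an almost fixed radius.

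Let $s=1/(2L)$. Write $\mathcal F(\Psi,x,N)$ for the result of $N$ steps of \eqref{FISTA} on the objective $\Psi$, started at $x$. Given $N\ge1$, put $\e=32L/N^2$ and $\e'=N\e$, and compute $X_N$ as follows.
\begin{enumerate}
\item Let $P=\mathcal F(F_{\e'},0,N)$ and $R=2\|\mathcal F(F_\e,0,N)\|$.
\item Let $Y=\mathcal F(\Phi,P,2N)$. If $\|Y-P\|\le1$, set $X_N=Y$.
\item Otherwise set $X_N=\mathcal F\big(\Phi+\frac L2(\|\cdot\|-R)_+^2,\ RP/\|P\|,\ 2N\big)$.
\end{enumerate}
In step 1 the quadratic term is added to $f$, which only rescales its proximal map. In step 3 the penalty is added to $g$, and the sum has a $2L$-Lipschitz gradient. Thus $X_N$ costs at most $6N$ gradients of $g$ and $6N$ proximal maps of $f$.

\begin{theorem}\label{both}
For every problem \eqref{P} and every $N\ge1$, the point $X_N$ is well defined and
\[
\Phi(X_N)\le\inf_{x\in\Hi}\Big\{\Phi(x)+\frac{16L\|x\|^2}{N^2}\Big\}.
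\]
If $\argmin\Phi\ne\emptyset$, then $X_N\to x^*$ in norm. If $\argmin\Phi=\emptyset$ and the minimal norm direction $v$ exists, then $(X_N)$ escapes along $v$.
\end{theorem}

\begin{proof}
Put $r=\|\ox_\e\|\ge\|\ox_{\e'}\|$. By \eqref{rate} and strong convexity,
\begin{equation}\label{PR}
\|\mathcal F(F_\e,0,N)-\ox_\e\|\le\frac r2,\qquad \|P-\ox_{\e'}\|\le\frac{\|\ox_{\e'}\|}{2\sqrt N}.
\end{equation}
So $r\le R\le3r$ and $\|P\|\le\frac32r$. If $P=0$, then $\ox_{\e'}=0$ minimizes $\Phi$, so $Y=0$ and step 3 is not reached.

The runs in steps 2 and 3 start within distance $4r$ of $\ox_\e$, and the penalty vanishes at $\ox_\e$. By \eqref{rate},
\[
\Phi(X_N)\le\Phi(\ox_\e)+\frac{2(4r)^2}{s(2N)^2}=\Phi(\ox_\e)+\frac\e2r^2=\min F_\e ,
\]
which is the stated bound.

If $\argmin\Phi\ne\emptyset$, then $P\to x^*$ by \eqref{PR}, and $\|Y-x^*\|\le\|P-x^*\|$ by Lemma \ref{fista}. Hence $X_N=Y$ for large $N$, and $X_N\to x^*$.

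Now let $\argmin\Phi=\emptyset$ and let $v$ exist. By \eqref{PR}, $P$ escapes along $v$. This settles the indices $N$ for which the method stops at step 2.

For the other indices, let $z$ minimize the penalized objective of step 3, which is coercive. Since $z$ does not minimize $\Phi$, we have $\|z\|>R\ge r$. The optimality condition reads $z=\ox_{\e''}$ with $\e''=L(1-R/\|z\|)$. The norm is monotone along the path, so $\e''<\e$. As $N\to+\infty$ we obtain $\|z\|\to+\infty$, $R/\|z\|\to1$ and $z/\|z\|\to v$. By Lemma \ref{fista},
\[
\|X_N-z\|\le\big\|RP/\|P\|-z\big\|=o(\|z\|),
\]
and the assertion follows.
\end{proof}

Running the method for $N=1,2,4,\dots$ removes the need to fix $N$ in advance, at the cost of a constant factor.

\section{Particular choices of the parameters and of the objective}\label{sec5}

\begin{proof}[Proof of Theorem \ref{model}]
Condition \eqref{T} is verified for \eqref{poly} in \cite{L}. If $q<1$ and $p<2q$, then
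\[
\frac{t_k^2-t_{k-1}^2}{t_k}=\Oh(k^{q-1}),\qquad \frac{t_k(\e_k-\e_{k+1})}{\e_k}=\Oh(k^{q-1}),\qquad t_k^2\e_k\to+\infty .
\]
So Theorem \ref{track} gives (i).

For $q=1$ and $f=0$, algorithm \eqref{TIR} is \eqref{I} with $s_k=s$ and
\[
\beta_k=\frac{a^2k(k-1)}{(ak+1-a)^2}=1-\frac{2/a-1}{k}+\Oh(k^{-2}),\qquad
c_k=\frac{(a-2a^2)k+(1-a)^2}{(ak+1-a)^2(ak+1)}.
\]
For $p\ge2$, condition \eqref{Cc} holds with $\alpha=2/a-1\ge3$, and Theorem \ref{main} gives (ii).

For \eqref{FISTA} we have $t_k-t_{k-1}=\frac12+\Oh(1/k)$. Hence $t_k=\frac k2+\Oh(\log k)$ and $1-\beta_k=\frac3{2t_k}+\Oh(k^{-2})$, so \eqref{Cc} holds with $\alpha=3$. The statement on gradient descent follows from Theorem \ref{pg}.
\end{proof}

\begin{remark}
Condition \eqref{Cc} also covers the inertia $\beta_k=(k-1)/(k-1+\alpha)$ of \cite{CD}, with or without a term $\e_k=c/k^p$, $p\ge2$. An implicit Tikhonov step $(1+s\e_k)x_{k+1}=y_k-s\n g(y_k)$ is the case $s_k=s/(1+s\e_k)$. Thus Theorem \ref{main} applies to the algorithm of \cite{LHX} with $q=1$ and $p=2$, although for $\alpha>3$ that algorithm converges to $x^*$ whenever a minimizer exists.
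\end{remark}

\begin{remark}
Let $f=0$ and $g(x)=\sum_{i=1}^n\ell(\<b_i,x\>)$, where $\ell(t)=\log(1+e^{-t})$ and some $x$ satisfies $\<b_i,x\>>0$ for all $i$. Then $\inf g=0$, the margins $m_i=\<b_i,\ox_\e\>$ tend to $+\infty$, and $\e\|\ox_\e\|^2=\sum_im_i|\ell'(m_i)|$. Since $\ell(t)=o(t|\ell'(t)|)$ as $t\to+\infty$, condition \eqref{flat} holds. The minimal norm direction is the maximum margin direction \cite{RZH}. By Theorem \ref{tail}, Nesterov's method with a constant step $s\le1/L$ escapes along it from every starting point.
\end{remark}

\section{Conclusions, perspectives}

When a minimizer exists, Tikhonov terms of order $k^{-2}$ suffice to select the one of minimum norm \cite{Sh,LHX}. Without minimizers they do not suffice, and every scheme satisfying \eqref{Cc} escapes along a wrong direction on some smooth convex function. The slower regularization of \cite{L} follows the Tikhonov path on every such problem. An adaptive rescaling recovers the minimal norm direction together with the rate of FISTA.

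Our construction has three limitations. It treats one starting point, the angle between $u$ and $v$ is not quantified, and the function is not given as an empirical risk. We do not know whether a wrong limit can attract an open set of starting points, or what the smallest dimension is in which it can occur. It is also open whether some method with coefficients fixed in advance, outside the class \eqref{Cc}, has the properties stated in Theorem \ref{both}.

\appendix

\section{The descent inequality and convex interpolation}

The following inequality is \cite[Lemma 2.3]{BT}. If $0<s\le1/L$ and $x^+=\prox_{sf}(y-s\n g(y))$, then
\begin{equation}\label{desc}
2s\big(\Phi(x^+)-\Phi(z)\big)\le\|y-z\|^2-\|x^+-z\|^2\qquad\text{for all }z\in\operatorname{dom}f .
\end{equation}
Suppose that $t\ge1$ and $y=(1-1/t)x+\eta/t$, and put $\eta^+=tx^+-(t-1)x$. Applying \eqref{desc} at the point $(1-1/t)x+z/t$ and using convexity, we get
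\begin{equation}\label{step}
2st^2\big(\Phi(x^+)-\Phi(z)\big)+\|\eta^+-z\|^2\le2s(t^2-t)\big(\Phi(x)-\Phi(z)\big)+\|\eta-z\|^2 .
\end{equation}
For $t=1$ the first term on the right is $0$. The next lemma is the standard analysis of FISTA.

\begin{lemma}\label{fista}
For \eqref{FISTA} put $\eta_k=x_k+(t_{k-1}-1)(x_k-x_{k-1})$. Then $x_{k+1}=(1-1/t_k)x_k+\eta_{k+1}/t_k$. For every $z\in\operatorname{dom}f$, the sequence
\[
2st_{k-1}^2\big(\Phi(x_k)-\Phi(z)\big)+\|\eta_k-z\|^2
\]
starts at $\|x_1-z\|^2$ and is nonincreasing. Consequently \eqref{rate} holds, and $\|x_k-z\|\le\|x_1-z\|$ for every minimizer $z$.
\end{lemma}

\begin{proof}
We have $y_k=(1-1/t_k)x_k+\eta_k/t_k$ and $t_k^2-t_k=t_{k-1}^2$, so \eqref{step} gives the monotonicity. The bounds $k/2\le t_k\le k$ then give \eqref{rate}. If $z$ is a minimizer, then $\|\eta_k-z\|\le\|x_1-z\|$ for all $k$, and $x_k$ is a convex combination of $\eta_1,\dots,\eta_k$.
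\end{proof}

The interpolation theorem below is proved in \cite{THG} for finite families and in \cite{AM} for arbitrary ones.

\begin{lemma}\label{interp}
Let $(y_i,G_i,g_i)_{i\in I}$ be a nonempty family in $\Hi\times\Hi\times\R$ such that
\[
g_i-g_j-\<G_j,y_i-y_j\>\ge\frac1{2L}\|G_i-G_j\|^2\qquad\text{for all }i,j\in I .
\]
Then there is a convex function $g:\Hi\to\R$ with $L$-Lipschitz gradient such that $g(y_i)=g_i$ and $\n g(y_i)=G_i$ for all $i\in I$.
\end{lemma}

\section{On the Tikhonov path}

The following facts are classical properties of $\ox_\e=\prox_{\Phi/\e}(0)$; see \cite[Chapters 12 and 23]{BC}.

\begin{lemma}\label{path}
One has $-\e\ox_\e\in\partial\Phi(\ox_\e)$, that is,
\begin{equation}\label{sub}
\e\<x-\ox_\e,\ox_\e\>\ge\Phi(\ox_\e)-\Phi(x)\qquad\text{for all }x\in\Hi .
\end{equation}
If $0<\e'\le\e$, then $\|\ox_\e\|\le\|\ox_{\e'}\|$, $\Phi(\ox_{\e'})\le\Phi(\ox_\e)$ and $\|\ox_\e-\ox_{\e'}\|\le(1-\e'/\e)\|\ox_{\e'}\|$. As $\e\to0$, one has $\Phi(\ox_\e)\to\inf\Phi$. Moreover $\ox_\e\to x^*$ if $\argmin\Phi\ne\emptyset$, and $\|\ox_\e\|\to+\infty$ otherwise.
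\end{lemma}

Our last lemma compares a sequence with points of the path whose norms grow geometrically. It rests on a simple observation: if the iterate is ahead of the comparison point, then moving that point outwards increases the squared distance only to second order.

\begin{lemma}\label{ladder}
Assume that $\argmin\Phi=\emptyset$ and that the minimal norm direction $v$ exists. Let $\theta\in(0,1)$. Choose $\e_j\downarrow0$ so that the points $z_j=\ox_{\e_j}$ have norms $\rho_j=\rho_0(1+\theta)^j$, $\rho_0>0$, which is possible by Lemma \ref{path}. Let $W_k(z)=V_k+\|x_k-z\|^2$ with $x_k\in\Hi$ and $V_k\ge0$. Suppose that nondecreasing indices $n_j\to+\infty$ satisfy
\begin{enumerate}
\item[(a)] $\<x_{n_j}-z_j,z_j\>\ge-o(\rho_j^2)$;
\item[(b)] $\max_{n_j\le k\le n_{j+1}}W_k(z_{j+1})\le(1+o(1))W_{n_j}(z_{j+1})+o(\rho_j^2)$.
\end{enumerate}
Then $\|x_k\|\to+\infty$ and $\limsup_{k}\big\|x_k/\|x_k\|-v\big\|\le\sqrt{2\theta}$.
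\end{lemma}

\begin{proof}
By (a),
\[
W_{n_j}\big((1+\theta)z_j\big)=W_{n_j}(z_j)-2\theta\<x_{n_j}-z_j,z_j\>+\theta^2\rho_j^2\le W_{n_j}(z_j)+(\theta^2+o(1))\rho_j^2 .
\]
Since $z_j/\rho_j\to v$, we have $z_{j+1}=(1+\theta)z_j+o(\rho_j)$. Put $M_j=\rho_j^{-2}\max_{n_{j-1}\le k\le n_j}W_k(z_j)$. Young's inequality and (b) give
\[
(1+\theta)^2M_{j+1}\le(1+o(1))M_j+\theta^2+o(1).
\]
Therefore $\limsup M_j\le\theta^2/(2\theta+\theta^2)\le\theta/2<1$. For $n_{j-1}\le k\le n_j$ we have $\|x_k-z_j\|\le\sqrt{M_j}\,\rho_j$. Hence $\|x_k\|\to+\infty$, and $\big\|x_k/\|x_k\|-z_j/\rho_j\big\|\le2\sqrt{M_j}$ for these $k$ when $j$ is large.
\end{proof}

\end{document}
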